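\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\bbr}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Optimal investment and consumption for pairs trading:\\
a short proof by a change of the unit of account}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Albosaily and Pergamenshchikov on
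optimal investment and consumption with an Ornstein--Uhlenbeck spread. The
utility is a power with exponent in $(0,1)$, the interest rate is nonnegative
and at most the rate of mean reversion, and the horizon is any finite number.
We measure wealth in a unit that is a Gaussian function of the spread. In this
unit the investment disappears from the drift and the value function is
bounded in the spread. The local martingale that must be shown to be a
martingale turns out to be bounded, so no moment estimate is needed. We also
recover the description of the solution as the unique fixed point of the
Feynman--Kac mapping. The super-geometric convergence of the fixed-point
iteration is proved under an explicit bound on the horizon and, after a
truncation of the gradient, on every horizon.
\end{abstract}

\noindent{\bf Keywords:} spread market, Ornstein--Uhlenbeck process, power
utility, Hamilton--Jacobi--Bellman equation, Feynman--Kac mapping.

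\section{Introduction}\label{sec:In}

The subject of this paper is an investor who, during a time interval $[0,T]$,
consumes and trades a spread modelled by an Ornstein--Uhlenbeck (OU) process.
This is the basic model of pairs trading. For power utility without
consumption, explicit solutions were found by Kim and Omberg \cite{KO} and by
Boguslavsky and Boguslavskaya \cite{BB}. Albosaily and Pergamenshchikov
\cite[Theorems 5.1 and 5.2]{AP} solved the problem with consumption for small
$T$; see also \cite{AP2}. They construct a solution of the
Hamilton--Jacobi--Bellman (HJB) equation from a fixed point of a Feynman--Kac
(FK) mapping, and prove its smoothness by H\"older estimates and the theory of
parabolic equations. The solution grows like $e^{Cs^2}$ in the spread $s$, and
they verify optimality by estimating exponential moments.

The simplest earlier proof that we know is due to Kabanov and Kozhevnikov
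\cite{KK}, and it covers every $T$. They make the HJB equation linear by a
power substitution and solve it by an integral over horizons. Both devices
have a longer history, see Zariphopoulou \cite{Z} and Wachter \cite{W}, and we
use them too. The growth in $s$ is still present in \cite{KK}, and Sections
4.2--4.4 of that paper deal with it. There the Riccati equation is integrated,
the solution is bounded from above, and the optimal wealth is expanded as a
stochastic exponential. H\"older's inequality with matched exponents then gives
the uniform integrability required by a verification lemma.

Here we remove the growth at the outset, by replacing the wealth $x$ with
\[
v=x\exp\Big\{\frac{(\kappa+r)s^2}{2\sigma^2}\Big\},
\]
where $\kappa$, $\sigma$ and $r\le\kappa$ are the rate of mean reversion, the
volatility and the interest rate. The drift of $v$ does not depend on the
investment. The value function becomes a geometric mean
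$v^\gamma f^{1-\gamma}$, in which $f$ is a mixture of Gaussian functions of
$s$ and hence bounded. Along the optimal strategy $v$ and $f$ have the same
relative volatility, and their ratio is bounded as well. So the verification
ends with the remark that a bounded local martingale is a martingale. We need
no closed form for the Riccati equation, no moment estimate, no uniform
integrability argument and no general verification theorem.

Two further debts should be recorded. The same exponential weight appears
inside the estimate of \cite[Section 4.4]{KK}, and our inequality $a>0$ in
Section~\ref{sec:MP} corresponds to \cite[(4.14)]{KK}. For negative powers,
where the value function is bounded in $s$ from the start, Kozhevnikov
\cite[Lemma 3.5 and Proposition 5.3]{K} obtained the counterpart of our formula
\eqref{eq:bounded} and deduced that the optimal wealth and consumption are
bounded when $r\le\kappa$. His verification uses a budget identity and a
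maximal inequality. Our contribution is to take the weight as a change of the
state variable and to use boundedness as the proof of optimality for positive
powers.

Sections~\ref{sec:Mm}--\ref{sec:HJB} set up the market, the parameters and the
HJB equation, and Section~\ref{sec:Mr} states the results.
Section~\ref{sec:unit} carries out the change of unit.
Section~\ref{sec:FK} and the Appendix concern the FK mapping and are not used
in the proof of optimality. The theorems are proved in Section~\ref{sec:Pr}.

\section{Market model}\label{sec:Mm}

Let $W$ be a Wiener process on a filtered probability space satisfying the
usual conditions. Throughout the paper
\begin{equation}\label{eq:ass}
\kappa,\ \sigma,\ \varpi,\ T>0,\qquad 0<\gamma<1,\qquad 0\le r\le\kappa,
\end{equation}
and $\kappa_1=\kappa+r$. An investor starts at time $t\in[0,T]$ with wealth
$x>0$, holds $\alpha_u$ units of the spread, consumes at rate $c_u$, and keeps
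the rest in a bond with interest rate $r$. The spread and the wealth satisfy
\begin{equation}\label{eq:model}
\begin{aligned}
\dd S_u&=-\kappa S_u\,\dd u+\sigma\,\dd W_u, & S_t&=s,\\
\dd X_u&=(rX_u-\kappa_1\alpha_uS_u-c_u)\,\dd u+\sigma\alpha_u\,\dd W_u,
\qquad & X_t&=x.
\end{aligned}
\end{equation}

\begin{definition}
A progressively measurable process $\upsilon=(\alpha,c)$ is an admissible
strategy if, almost surely, $c\ge0$, $\int_t^T(\alpha_u^2+c_u)\,\dd u<\infty$
and $X\ge0$ on $[t,T]$. We write $\cV$ for the set of such strategies.
\end{definition}

The problem is to maximize over $\cV$ the functional
\[
J(x,s,t,\upsilon)=\E\Big(\int_t^Tc_u^\gamma\,\dd u+\varpi X_T^\gamma\Big).
\]

\section{Main parameters}\label{sec:MP}

Put
\[
p=\frac1{1-\gamma},\qquad q=\gamma p=p-1,\qquad
\theta=\frac{\kappa_1}{\sigma^2},\qquad \varpi_1=\varpi^{-p},
\]
and $\gamma_1=p\sigma^2$, $\gamma_2=q\kappa_1+\kappa$,
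$\gamma_3=q\theta\kappa_1$. As in \cite{AP}, let $g$ solve
\[
g'-2\gamma_2g+\gamma_1g^2+\gamma_3=0,\qquad g(T)=0.
\]
In terms of $a=q\theta-pg$ this equation reads
\begin{equation}\label{eq:a}
a'=P(a):=\sigma^2a^2+2\kappa a-q\theta(\kappa-r),\qquad a(T)=q\theta.
\end{equation}
The polynomial $P$ increases on $[0,\infty)$, and
$P(0)\le0<p\gamma_3=P(q\theta)$. So, as time runs backwards from $T$, the
solution moves down towards the zero of $P$ in $[0,q\theta)$ and never reaches
it. Thus $a$ exists on $[0,T]$, is increasing, and $a>0$. It follows that $g$
is decreasing and nonnegative, and that
\[
g_1:=\gamma_1g-\gamma_2=-\kappa-\sigma^2a<0.
\]
Define the smooth functions
$k(t)=\int_t^T\big(\sigma^2g(u)/2+r\gamma\big)\,\dd u$ and
\begin{equation}\label{eq:Y}
Y(s,t)=\frac1p\ln\Big(e^{pk(t)}
+\varpi_1\int_t^Te^{pk(u)-(a(u)-a(t))s^2/2}\,\dd u\Big).
\end{equation}

The remaining notation serves to state the results in the form given in
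\cite{AP}. Let $\cX_\infty$ be the set of functions $h\ge0$ on
$\bbr\times[0,T]$ such that $h$ and $h_s$ are continuous and bounded. Set
$G(s,t,y)=\exp\{-p(s^2g(t)/2+y)\}$ and
\begin{equation}\label{eq:Psi}
\Psi_h=\frac{\gamma_1}2h_s^2+\frac{\sigma^2g}2+r\gamma
+(1-\gamma)\varpi_1G(s,t,h).
\end{equation}
The FK mapping is defined on $\cX_\infty$ by
\[
\cL_h(s,t)=\int_t^T\E\,\Psi_h(\eta_u,u)\,\dd u,\qquad
\dd\eta_u=g_1(u)\eta_u\,\dd u+\sigma\,\dd W_u,\quad\eta_t=s.
\]
For $0<B\le\infty$ we write $\Psi^B_h$ and $\cL^B_h$ when $h_s^2$ is replaced
by $\min(h_s^2,B^2)$, so that $\cL^\infty=\cL$. We use the norms
\[
\|h\|_\varkappa=\sup_{s,t}e^{-\varkappa(T-t)}\big(|h(s,t)|+|h_s(s,t)|\big),
\qquad\varkappa\ge0.
\]
The set $\cX$ of \cite{AP} consists of the $h\in\cX_\infty$ with $h\le B_0$
and $|h_s|\le B_1$, where
\begin{align*}
B_1&=\frac1{\gamma_1}\bigg(\sqrt{\frac\pi{2T}}
+\sqrt{\frac{|\pi-4T\sigma^2\varpi_1|}{2T}}\bigg),\\
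B_0&=T\Big(\frac{\gamma_1}2B_1^2+\frac{\sigma^2g(0)}2+r\gamma
+(1-\gamma)\varpi_1\Big).
\end{align*}

\begin{remark}\label{rem:T0}
The results of \cite{AP} assume $T<T_0$, where $T_0$ is the minimum of three
numbers. One of them is
$\gamma(1-\gamma)/\big((3+\gamma)(1+\gamma)\sigma^2g(0)\big)$. Hence $T<T_0$
implies $\gamma_1Tg(0)<1$.
\end{remark}

\section{Hamilton--Jacobi--Bellman equation}\label{sec:HJB}

For $(\alpha,c)\in\bbr\times[0,\infty)$ and a smooth function $\phi(x,s,t)$,
put $\nabla\phi=\alpha\phi_x+\phi_s$ and
\[
\cD\phi=\phi_t+(rx-\kappa_1\alpha s-c)\phi_x-\kappa s\phi_s
+\frac{\sigma^2}2\big(\alpha^2\phi_{xx}+2\alpha\phi_{xs}+\phi_{ss}\big).
\]
It\^o's formula for \eqref{eq:model} is then
$\dd\phi=\cD\phi\,\dd u+\sigma\nabla\phi\,\dd W_u$. The HJB equation, on
$(0,\infty)\times\bbr\times[0,T]$, is
\begin{equation}\label{eq:HJB}
\sup_{\alpha\in\bbr,\ c\ge0}\big(\cD z+c^\gamma\big)=0,\qquad
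z(x,s,T)=\varpi x^\gamma.
\end{equation}
Our candidate is
\begin{equation}\label{eq:z}
z(x,s,t)=\varpi x^\gamma\exp\{s^2g(t)/2+Y(s,t)\},
\end{equation}
with $Y$ from \eqref{eq:Y}. In \cite{AP} the function $Y$ is instead described
as the solution of
\begin{equation}\label{eq:semi}
h_t+\frac{\sigma^2}2h_{ss}+sg_1h_s+\Psi_h=0,\qquad h(s,T)=0,
\end{equation}
and we shall show that the two descriptions agree. Set
\begin{equation}\label{eq:feedback}
\check\beta=p\,(sg+Y_s-\theta s),\qquad\check G=\varpi_1G(s,t,Y).
\end{equation}
With these functions evaluated at $(S_u,u)$, consider the equation
\begin{equation}\label{eq:Xstar}
\dd X^*_u=X^*_u\big[(r-\kappa_1S_u\check\beta-\check G)\,\dd u
+\sigma\check\beta\,\dd W_u\big],\qquad X^*_t=x.
\end{equation}
It is linear with continuous adapted coefficients, so it has a unique
solution, which is positive. Therefore
\begin{equation}\label{eq:strategy}
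\alpha^*_u=\check\beta(S_u,u)X^*_u,\qquad c^*_u=\check G(S_u,u)X^*_u
\end{equation}
is an admissible strategy $\upsilon^*$, and $X^*$ is its wealth.

\section{Main results}\label{sec:Mr}

The first two theorems contain Theorems 5.1 and 5.2 of \cite{AP}.

\begin{theorem}\label{th:HJB}
Assume \eqref{eq:ass}.
\begin{itemize}
\item[(i)] The function \eqref{eq:z} is a classical solution of
\eqref{eq:HJB}.
\item[(ii)] The function $Y$ is the unique classical solution of
\eqref{eq:semi} in $\cX_\infty$, and the unique fixed point of $\cL$ in
$\cX_\infty$.
\item[(iii)] If $\gamma_1Tg(0)\le2$, in particular if $T<T_0$, then $Y\in\cX$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:opt}
Assume \eqref{eq:ass}. For all $x>0$, $s\in\bbr$ and $t\in[0,T]$, the strategy
\eqref{eq:strategy} is optimal:
\[
\max_{\upsilon\in\cV}J(x,s,t,\upsilon)=J(x,s,t,\upsilon^*)=z(x,s,t).
\]
The processes $X^*$ and $c^*$ are bounded by a nonrandom constant, which
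depends on the initial state.
\end{theorem}

In view of \eqref{eq:Y}, no iteration is needed to compute the strategy. For
completeness we also treat the scheme of \cite[Theorems 5.3 and 5.4]{AP}. Let
$h_0=0$ and $h_n=\cL^B_{h_{n-1}}$. Define $\check\beta_n$ and $\check G_n$ by
\eqref{eq:feedback} with $h_n$ in place of $Y$.

\begin{theorem}\label{th:rate}
Assume \eqref{eq:ass} and one of the conditions
\[
\text{\rm(a)}\quad(1-\gamma)\varpi_1Tg(0)\le B^2<\infty;\qquad\qquad
\text{\rm(b)}\quad B=\infty\ \text{ and }\ \varpi_1T\le\pi/4.
\]
Then there is a constant $C$ such that, for all $n\ge1$,
\[
\|Y-h_n\|_0+\sup_{s,t}\big(|\check\beta-\check\beta_n|
+|\check G-\check G_n|\big)\le C^nn^{-n/2}.
\]
In particular, the left side is $O(n^{-\delta n})$ for every $\delta<1/2$.
\end{theorem}

\begin{remark}
In \cite{AP} the rate is stated for $B=\infty$ with no condition on $\varpi$.
We do not prove it for $B=\infty$ and $\varpi_1T>\pi/4$. The argument of
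\cite{AP} does not reach that range either: the proof of its Proposition 6.2
uses the inequality
\[
\sqrt{\frac{2T}\pi}\Big(\frac{\sigma B_1^2}{1-\gamma}
+\frac{2(1-\gamma)\varpi_1}\sigma\Big)\le B_1,
\]
which has no real solution $B_1$ unless $\varpi_1T\le\pi/16$. The error in the
strategy is proportional to $x$, so we state it per unit of wealth.
\end{remark}

\begin{remark}
The proofs of Theorems~\ref{th:HJB}(i) and~\ref{th:opt} are also valid for
$-\kappa<r<0$. The claim $Y\in\cX$ does require $r\ge0$. Indeed,
$Y(s,t)\to k(t)$ as $|s|\to\infty$, and for $r<0$ the function $k$ is negative
just before $T$.
\end{remark}

\section{Properties of the new unit of account}\label{sec:unit}

Define the unit $N$, the wealth $v$ measured in this unit, and a rate $\rho$ by
\[
N(s)=e^{-\theta s^2/2},\qquad v(x,s)=\frac x{N(s)},\qquad
\rho(s)=r+\frac{\kappa_1}2-\theta(\kappa-r)\frac{s^2}2.
\]
Note that $N\le1$ and $\rho\le\rho(0)$.

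\begin{proposition}\label{pr:v}
For all $(\alpha,c)$ we have $\cD v=(\rho-c/x)\,v$ and
$\nabla v=(\alpha/x+\theta s)\,v$.
\end{proposition}

\begin{proof}
The second formula is immediate. For the first,
\[
\frac{\cD v}v=r-\frac{\kappa_1\alpha s}x-\frac cx-\kappa\theta s^2
+\frac{\sigma^2\theta\alpha s}x+\frac{\sigma^2\theta}2(1+\theta s^2).
\]
Since $\sigma^2\theta=\kappa_1$, the two terms with $\alpha$ cancel and the
others add up to $\rho-c/x$.
\end{proof}

Now put $f=\varpi^p\exp\{-as^2/2+pY\}$. Since $a=q\theta-pg$, the definitions
\eqref{eq:z} and \eqref{eq:feedback} become
\begin{equation}\label{eq:dict}
z=v^\gamma f^{1-\gamma},\qquad\check\beta=\frac{f_s}f-\theta s,\qquad
\check G=\frac{N^q}f.
\end{equation}

\begin{proposition}\label{pr:f}
The function $f$ is bounded, and $\cD f=-(q\rho+\check G)f$.
\end{proposition}

\begin{proof}
On functions of $(s,t)$ we have $\cD+q\rho=\partial_t+\cA$, where the operator
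$\cA=\frac{\sigma^2}2\partial_s^2-\kappa s\partial_s+q\rho$ does not depend on
$t$. If $\phi=\exp\{-as^2/2+ph\}$ with $h(s,t)$ smooth, then
\begin{equation}\label{eq:log}
\frac{\phi_t+\cA\phi}\phi
=p\Big(h_t+\frac{\sigma^2}2h_{ss}+sg_1h_s+\frac{\gamma_1}2h_s^2-k'\Big).
\end{equation}
Indeed, the terms free of $h$ are $(P(a)-a')s^2/2$, which vanishes by
\eqref{eq:a}, and $q\rho(0)-\sigma^2a/2$, which equals $-pk'$.

Taking $h=k$, we see that $H=\exp\{-as^2/2+pk\}$ solves $H_t+\cA H=0$. Also
$H(s,T)=N^q$, and $H$ is bounded because $a>0$. Formula \eqref{eq:Y} says that
\[
f(s,t)=\varpi^pH(s,t)+\int_t^TH(s,u)\,\dd u.
\]
Hence $f$ is bounded, and
\[
f_t+\cA f=-H(s,t)-\int_t^T\partial_uH(s,u)\,\dd u=-N^q=-\check Gf.\qedhere
\]
\end{proof}

\begin{proposition}\label{pr:id}
Put $c_0=\check Gx$. For all $(\alpha,c)\in\bbr\times[0,\infty)$,
\[
\cD z+c^\gamma=\big[c^\gamma-c_0^\gamma-\gamma c_0^{\gamma-1}(c-c_0)\big]
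-\frac{\gamma(1-\gamma)\sigma^2}2\,z\Big(\frac\alpha x-\check\beta\Big)^2.
\]
This quantity is nonpositive, and it vanishes at
$(\alpha,c)=(\check\beta x,\check Gx)$.
\end{proposition}

\begin{proof}
The chain rule for the geometric mean $z=v^\gamma f^{1-\gamma}$ gives
\[
\frac{\cD z}z=\gamma\frac{\cD v}v+(1-\gamma)\frac{\cD f}f
-\frac{\gamma(1-\gamma)\sigma^2}2\Big(\frac{\nabla v}v-\frac{f_s}f\Big)^2.
\]
By Propositions~\ref{pr:v} and~\ref{pr:f}, the first two terms add up to
$-\gamma c/x-(1-\gamma)c_0/x$. By \eqref{eq:dict}, the expression being squared
is $\alpha/x-\check\beta$, and $z=x^\gamma\check G^{\gamma-1}=xc_0^{\gamma-1}$.
This proves the identity. The square bracket is nonpositive because
$c\mapsto c^\gamma$ is concave.
\end{proof}

\section{Properties of the function $Y$ and of the Feynman--Kac mapping}
\label{sec:FK}

\begin{proposition}\label{pr:Y}
We have $Y\in\cX_\infty$ and $Y_s^2\le(1-\gamma)\varpi_1Tg(0)$.
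\end{proposition}

\begin{proof}
Fix $(s,t)$ and put $\Delta(u)=a(u)-a(t)\in[0,pg(0)]$ for $t\le u\le T$. By
\eqref{eq:Y},
\[
0\le k(u)\le k(t)\le Y(s,t)\le k(0)+p^{-1}\ln(1+\varpi_1T),
\]
and $pY_s=-\int_t^Ts\Delta\,m\,\dd u$, where
$m(u)=\varpi_1e^{pk(u)-pY(s,t)-\Delta(u)s^2/2}$. Here $\int_t^Tm\,\dd u\le1$ and
$m\le\varpi_1e^{-\Delta s^2/2}$. The Cauchy--Schwarz inequality and the bound
$ye^{-y/2}\le1$ give
\[
(pY_s)^2\le\varpi_1\int_t^T\Delta^2s^2e^{-\Delta s^2/2}\,\dd u
\le\varpi_1Tpg(0).\qedhere
\]
\end{proof}

The next estimate is the weighted-norm argument of \cite{BP,AP}. We need it
only for uniqueness and for the rate of convergence.

\begin{proposition}\label{pr:L}
Let $B<\infty$ and $K_B=(\gamma_1B+\varpi_1)(1+\sqrt2/\sigma)$. Then $\cL^B$
maps $\cX_\infty$ into itself, and for $h,\tilde h\in\cX_\infty$ and
$\varkappa\ge1$,
\[
\|\cL^B_h-\cL^B_{\tilde h}\|_\varkappa
\le K_B\,\varkappa^{-1/2}\,\|h-\tilde h\|_\varkappa.
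\]
\end{proposition}

\begin{proof}
The function $\Psi^B_h$ is nonnegative, bounded and continuous, so the first
claim follows from Lemma~\ref{lem:G}. Since $|G_y|\le p$ for $y\ge0$,
\[
|\Psi^B_h-\Psi^B_{\tilde h}|(\cdot,u)
\le(\gamma_1B+\varpi_1)\,e^{\varkappa(T-u)}\|h-\tilde h\|_\varkappa.
\]
Apply Lemma~\ref{lem:G} to this difference and use
\[
\int_0^\infty e^{-\varkappa w}\Big(1+\frac2{\sigma\sqrt{2\pi w}}\Big)\dd w
=\frac1\varkappa+\frac{\sqrt2}{\sigma\sqrt\varkappa}.\qedhere
\]
\end{proof}

\section{Proofs}\label{sec:Pr}

\subsection{Proof of Theorem~\ref{th:HJB}}

(i) This follows from Proposition~\ref{pr:id} and $g(T)=Y(s,T)=0$.

(ii) Take $h=Y$ in \eqref{eq:log}. The left side equals $-\check G$ by
Proposition~\ref{pr:f}, so $Y$ solves \eqref{eq:semi}. It lies in $\cX_\infty$
by Proposition~\ref{pr:Y}.

For any classical solution $h\in\cX_\infty$ of \eqref{eq:semi}, It\^o's formula
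shows that $h(\eta_u,u)+\int_t^u\Psi_h(\eta_\nu,\nu)\,\dd\nu$ is a local
martingale. It is bounded, so taking expectations gives $h=\cL_h$. Finally, two
fixed points of $\cL$ in $\cX_\infty$ are fixed points of $\cL^B$ for a large
finite $B$. They coincide by Proposition~\ref{pr:L} with $\varkappa$ large.

(iii) If $\gamma_1Tg(0)\le2$, then Proposition~\ref{pr:Y} gives
\[
\gamma_1^2Y_s^2\le2\sigma^2\varpi_1
\le\frac{\pi+|\pi-4T\sigma^2\varpi_1|}{2T}\le\gamma_1^2B_1^2.
\]
Consequently $Y=\cL_Y\le T\sup\Psi_Y\le B_0$. The case $T<T_0$ is covered by
Remark~\ref{rem:T0}.\qed

\subsection{Proof of Theorem~\ref{th:opt}}

Let $\upsilon\in\cV$ and $\varepsilon>0$. We keep the wealth away from zero by
the usual perturbation: $X^\varepsilon_u=X_u+\varepsilon e^{r(u-t)}$ is
positive, and it is the wealth of $\upsilon$ started from $x+\varepsilon$. By
It\^o's formula and Proposition~\ref{pr:id}, the process
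\[
M_u=z(X^\varepsilon_u,S_u,u)+\int_t^uc_\nu^\gamma\,\dd\nu
\]
is a nonnegative local supermartingale. Fatou's lemma gives
$J(x,s,t,\upsilon)\le\E M_T\le z(x+\varepsilon,s,t)$. Letting
$\varepsilon\to0$, we obtain $J(x,s,t,\upsilon)\le z(x,s,t)$.

Now take $\upsilon=\upsilon^*$ and $\varepsilon=0$. Then $M$ is a local
martingale by Proposition~\ref{pr:id}, and we show that it is bounded. By
Proposition~\ref{pr:v} and \eqref{eq:dict}, the process $V_u=v(X^*_u,S_u)$
solves the linear equation
\[
\dd V_u=V_u\big[(\rho-\check G)\,\dd u+\sigma(f_s/f)\,\dd W_u\big].
\]
By Proposition~\ref{pr:f} and $p-q=1$, so does $R_uf(S_u,u)$, where
\[
R_u=\frac{v(x,s)}{f(s,t)}\exp\Big\{p\int_t^u\rho(S_\nu)\,\dd\nu\Big\}.
\]
The initial values agree, so $V=Rf$. By \eqref{eq:dict}, with $N$ and $f$
evaluated at $(S_u,u)$,
\begin{equation}\label{eq:bounded}
X^*_u=R_uNf,\qquad c^*_u=R_uN^p,\qquad z(X^*_u,S_u,u)=R_u^\gamma f.
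\end{equation}
The functions $\rho$, $N$ and $f$ are bounded above, so these three processes
are bounded by a nonrandom constant. Thus $M$ is a bounded martingale, and
\[
J(x,s,t,\upsilon^*)=\E M_T=M_t=z(x,s,t).
\]
This completes the proof.\qed

\begin{remark}
The formula for $c^*$ in \eqref{eq:bounded} is the first-order condition of the
martingale method \cite{CH,KLS}: the process $(c^*)^{\gamma-1}$ is a multiple
of the state-price density. The proof does not rely on that theory.
\end{remark}

\subsection{Proof of Theorem~\ref{th:rate}}

Suppose first that $\sup|Y_s|\le B<\infty$, which holds in case (a) by
Proposition~\ref{pr:Y}. Then $Y=\cL^B_Y$. Applying Proposition~\ref{pr:L}
$n$ times with $\varkappa=n$, we get
\[
\|Y-h_n\|_0\le e^{nT}\|Y-h_n\|_n\le(K_Be^T)^nn^{-n/2}\|Y\|_0.
\]
Moreover,
$|\check\beta-\check\beta_n|+|\check G-\check G_n|\le p(1+\varpi_1)\|Y-h_n\|_0$.

In case (b), put $B_*=(1-\gamma)\sqrt{2\varpi_1}/\sigma$. If $h\in\cX_\infty$
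and $|h_s|\le B_*$, then by \eqref{eq:Psi} the oscillation of $\Psi_h$ in $s$
is at most $2(1-\gamma)\varpi_1$. Lemma~\ref{lem:G} gives
\[
|\partial_s\cL_h|\le\frac{2(1-\gamma)\varpi_1}\sigma\sqrt{\frac{2T}\pi}
=B_*\sqrt{\frac{4\varpi_1T}\pi}\le B_*.
\]
By induction, $|\partial_sh_n|\le B_*$ for all $n$. So the sequence does not
change if we truncate at the level $\max(B_*,\sup|Y_s|)$, and the first part of
the proof applies.\qed

\appendix
\section{Appendix: a Gaussian gradient bound}

The following estimate is standard; compare the appendix of \cite{AP}.

\begin{lemma}\label{lem:G}
Let $Q$ be bounded and continuous on $\bbr\times[0,T]$, and let
$\omega(u)=\sup Q(\cdot,u)-\inf Q(\cdot,u)$. Put
$I(s,t)=\int_t^T\E\,Q(\eta_u,u)\,\dd u$. Then $I$ and $I_s$ are continuous, and
\[
|I_s(s,t)|\le\int_t^T\frac{\omega(u)}{\sigma\sqrt{2\pi(u-t)}}\,\dd u.
\]
\end{lemma}

\begin{proof}
For $u>t$, the variable $\eta_u$ has the law of $\mu s+\sigma_1\xi$, where
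$\xi$ is standard normal,
\[
\mu=\mu(u,t)=\exp\int_t^ug_1(\nu)\,\dd\nu,\qquad
\sigma_1^2=\sigma^2\int_t^u\mu^2(u,\nu)\,\dd\nu\ge\sigma^2\mu^2\cdot(u-t).
\]
The inequality holds because $g_1<0$. Differentiating the Gaussian density
gives
\[
\partial_s\E\,Q(\eta_u,u)
=\frac\mu{\sigma_1}\,\E\big[\xi\,Q(\mu s+\sigma_1\xi,u)\big].
\]
Since $\E\xi=0$, we may subtract from $Q(\cdot,u)$ the midpoint of its range.
So the last expectation is at most
$\frac12\omega(u)\E|\xi|=\omega(u)/\sqrt{2\pi}$ in absolute value. The
resulting bound is integrable in $u$, which justifies differentiation under
the integral and proves the estimate. Continuity follows by dominated
convergence after the substitution $u=t+w(T-t)$, $0<w<1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AP} S.~Albosaily and S.~Pergamenshchikov, Optimal investment and
consumption for pairs trading financial markets on small time interval,
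arXiv:1712.04333 (2017).

\bibitem{AP2} S.~Albosaily and S.~M.~Pergamenchtchikov, Stochastic control
methods for optimization problems in Ornstein--Uhlenbeck spread models,
\emph{J. Math. Anal. Appl.} 530 (2024), 127668.

\bibitem{BP} B.~Berdjane and S.~Pergamenshchikov, Optimal consumption and
investment for markets with random coefficients, \emph{Finance Stoch.} 17
(2013), 419--446.

\bibitem{BB} M.~Boguslavsky and E.~Boguslavskaya, Arbitrage under power,
\emph{Risk} 17 (2004), no.~6, 69--73.

\bibitem{CH} J.~C.~Cox and C.-f.~Huang, Optimal consumption and portfolio
policies when asset prices follow a diffusion process, \emph{J. Econom. Theory}
49 (1989), 33--83.

\bibitem{KK} Yu.~Kabanov and A.~Kozhevnikov, Optimal pair trading:
consumption-investment problem, arXiv:2312.06842 (2023). Extended version:
Optimal pair trading: consumption-investment problem with finite and infinite
horizon, \emph{Stat. Risk Model.} 41 (2024), 83--93. Our comparisons, and all
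section and formula numbers, refer to the arXiv version.

\bibitem{KLS} I.~Karatzas, J.~P.~Lehoczky and S.~E.~Shreve, Optimal portfolio
and consumption decisions for a ``small investor'' on a finite horizon,
\emph{SIAM J. Control Optim.} 25 (1987), 1557--1586.

\bibitem{KO} T.~S.~Kim and E.~Omberg, Dynamic nonmyopic portfolio behavior,
\emph{Rev. Financ. Stud.} 9 (1996), 141--161.

\bibitem{K} A.~Kozhevnikov, Optimal control in pairs trading with
negative-power utility, arXiv:2611.26568 (2026).

\bibitem{W} J.~A.~Wachter, Portfolio and consumption decisions under
mean-reverting returns: an exact solution for complete markets,
\emph{J. Financ. Quant. Anal.} 37 (2002), 63--91.

\bibitem{Z} T.~Zariphopoulou, A solution approach to valuation with
unhedgeable risks, \emph{Finance Stoch.} 5 (2001), 61--82.

\end{thebibliography}

\end{document}
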